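# Second-Order Guarantees for First-Order Equilibrium Learning in Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing the allocation of an auction by a softmax with temperature $\lambda$ makes the auction accessible to first-order learning. Kohring, Pieroth, and Bichler showed that an $\varepsilon$-equilibrium of this smoothed game is an $(\varepsilon+\mathcal O(\lambda))$-equilibrium of the auction, provided that the learned strategies are increasing and bi-Lipschitz. We improve the error to $\mathcal O(\varepsilon+\lambda^2)$ and remove all assumptions on the strategies. In the first-price auction, this holds for every prior with a density bounded above and below on the unit cube, once logistic noise is added to the learned bids. The exponent two is optimal for this procedure, and no exponent above one is possible without the noise. In the second-price auction, bounded conditional densities suffice and no noise is needed. For arbitrary priors, we obtain a bound of order $\varepsilon+\lambda\ln(1/\lambda)$, whose logarithm is necessary in the first-price auction.

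## 1 Introduction

Since Vickrey (1961), bidding in auctions has been studied through the equilibria of Bayesian games. Few of these equilibria have a closed form, which has motivated methods that learn them in self-play (Bichler et al., 2021). A bidder's utility jumps when a losing bid turns into a winning one, so differentiating sampled utilities gives the wrong gradient.

The *smooth market* of Kohring et al. (2023) removes the jump by dividing the item according to a softmax of the bids. Their Theorem 4.6 transfers an ex ante $\varepsilon$-equilibrium of the smooth market to the original auction at an additional error of $\mathcal O(\lambda)$. Besides bounded conditional densities, it requires strictly increasing Lipschitz strategies with Lipschitz inverses.

This guarantee has two limitations. First, its hypotheses and its constant depend on the learned strategies, which themselves change with $\lambda$. Second, a linear error calls for small temperatures, at which sampled gradients become large. The second limitation is not an artifact of the analysis.

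**Example 1.1.** Let two bidders with independent uniform values compete in a first-price auction. Perturb the equilibrium $v\mapsto v/2$ by a ripple whose amplitude and wavelength are of order $\lambda/\ln(1/\lambda)$. The softmax averages the ripple out, and the profile is an $\mathcal O(\lambda^2)$-equilibrium of the smooth market. In the original auction, a bidder can exploit the ripple and gain an amount of order $\lambda/\ln(1/\lambda)$ (Proposition 5.1).

We propose to leave training unchanged and to *dither* its result: each bidder adds independent logistic noise of scale $\lambda$ to the learned bid. The noise erases what the smooth market cannot see. It also moves every bid by order $\lambda$, and our main task is to show that this costs only $\mathcal O(\varepsilon+\lambda^2)$, although neither the strategies nor the prior are assumed to be smooth.

Our contributions are the following. We prove the quadratic guarantee for first-price auctions with asymmetric, correlated priors and arbitrary mixed strategies (Theorem 4.2). We prove it for second-price auctions without dithering and with explicit constants (Theorem 4.4). We give a guarantee that holds for every prior (Theorem 4.5). Finally, we complement these results with lower bounds (Proposition 5.1).

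## 2 Related Work

The closest result is Theorem 4.6 of Kohring et al. (2023), and we know of no later improvement of its rate or hypotheses. It allows any bounded payment rule, whereas we treat the two rules used in that paper's experiments. The bias that discontinuities cause in first-order estimators was studied by Suh et al. (2022).

Equilibria have also been transferred from discretized to continuous auctions (Bichler et al., 2022; Chen & Peng, 2023). Smoothing errors have been bounded for revenue (Hertrich et al., 2023) and for pacing equilibria (Xie et al., 2026). Ewerhart (2017) compared the equilibria of contests with small noise to that of the all-pay auction. Whitehouse et al. (2025, Lemma 2.1) showed that a softmax-weighted average approximates a maximum to second order when the gaps have bounded densities. Our second-price bound exploits the same effect. It does not apply to first-price auctions, where the surplus at a tie does not vanish.

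We use two further known ideas. Raising a bid slightly rules out ties in equilibrium (Jackson & Swinkels, 2005), and our proofs contain quantitative versions of this argument. Inequality (3) below is the one-vs-each bound of Titsias (2016).

## 3 Preliminaries

### 3.1 Auctions as Bayesian Games

There are $n\ge2$ risk-neutral bidders and one item. Private values and bids lie in $[0,1]$. The values are drawn from a prior $F$ with marginals $F_i$. A strategy $\beta_i$ measurably assigns a distribution over bids to each value, and bidders randomize independently.

For a bid profile $\mathbf b$, let $M_i=\max_{j\ne i}b_j$. The item goes to a highest bidder, with ties broken by any fixed rule, and $x_i(\mathbf b)$ is the probability that bidder $i$ receives it. The price $p(\mathbf b)$ is the highest bid in the first-price sealed-bid (FPSB) auction and the second-highest bid in the second-price (SPSB) auction. The ex post utility is
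$$u_i(v_i,\mathbf b)=(v_i-p(\mathbf b))\,x_i(\mathbf b).\tag{1}$$
For $0<\lambda\le1/2$, the smooth market of Kohring et al. (2023) has the utilities
$$u_i^\lambda(v_i,\mathbf b)=(v_i-p(\mathbf b))\,x_i^\lambda(\mathbf b),\qquad x_i^\lambda(\mathbf b)=\frac{e^{b_i/\lambda}}{\sum_j e^{b_j/\lambda}}.\tag{2}$$

### 3.2 Equilibria

Given the opponents' strategies, the *interim utilities* $\overline u_i(v,b)$ and $\overline u_i^\lambda(v,b)$ are the expected utilities of bid $b$ conditional on $v_i=v$. A bidder's *ex ante loss* is the supremum of the gains in expected utility from unilateral changes of strategy. A profile is an *$\varepsilon$-Bayes Nash equilibrium* ($\varepsilon$-BNE) if every ex ante loss is at most $\varepsilon$.

We write $\sigma(z)=1/(1+e^{-z})$, $z^+=\max\{z,0\}$, and $z^-=\max\{-z,0\}$.

## 4 From Smooth Markets to Single-Item Auctions

### 4.1 Dithering the Bids

Let $Z_1,\dots,Z_n$ be independent of each other and of all values and bids, with the logistic distribution function $\sigma$. In the *dithered profile* $D_\lambda\beta$, bidder $i$ draws $b_i$ according to $\beta_i$, sets
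$$Y_i=b_i+\lambda Z_i,$$
and submits the point of $[0,1]$ nearest to $Y_i$. This requires no knowledge of the prior.

Since $\prod_j(1+c_j)\ge1+\sum_jc_j$ for $c_j\ge0$, every real $a$ satisfies
$$\mathbb P\Big(\max_{j\ne i}Y_j\le a\,\Big|\,\mathbf b_{-i}\Big)=\prod_{j\ne i}\sigma\Big(\frac{a-b_j}{\lambda}\Big)\le x_i^\lambda(a,\mathbf b_{-i}).\tag{3}$$
Thus, the smooth allocation bounds the chance of beating dithered opponents.

### 4.2 Approximation Quality

Our assumption for the first-price auction concerns only the prior.

**Assumption 4.1.** There is a $\kappa\ge1$ such that:

1. $t/\kappa\le F_i(t)\le\kappa t$ for all $i$ and $t\in[0,1]$.
2. $F$ has a density with values in $[1/\kappa,\kappa]$ with respect to the product of its marginals.

Every density on $[0,1]^n$ that is bounded away from zero and infinity satisfies this assumption. It requires no continuity, symmetry, or affiliation. Away from zero, the marginals may even have gaps and atoms.

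**Theorem 4.2.** *Consider an FPSB auction that satisfies Assumption 4.1. There is a constant $C$, depending only on $n$ and $\kappa$, such that for every $\varepsilon$-BNE $\beta$ of the smooth market with temperature $\lambda$, the profile $D_\lambda\beta$ is a*
$$C(\varepsilon+\lambda^2)\text{-BNE}$$
*of the original auction.*

*Proof Sketch.* The equilibrium property forces the margin $v_i-b_i$ to be comparable to $b_i$, except on a set whose contribution is $\mathcal O(\varepsilon+\lambda^2)$. It also makes near-ties rare. By (3), it remains to bound what bidders lose through dithering. We do not estimate these losses separately. The smooth shares and the dithered winning probabilities both sum to one, so the first-order terms cancel across bidders when the losses are weighted by $b_i/(v_i-b_i)$. Each loss is nonnegative, and hence each is small. Appendix A contains the full proof. ∎

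With independent values, the final strategies need not be random.

**Corollary 4.3.** *In Theorem 4.2, suppose that the values are independent and atomless. Let $Q_i$ be the quantile function of bidder $i$'s dithered bid. Then the pure, nondecreasing strategies $v\mapsto Q_i(F_i(v))$ form a $C(\varepsilon+\lambda^2)$-BNE.*

*Proof.* The bid distributions are those of $D_\lambda\beta$. Therefore, the probability $\pi_i(a)$ of winning with bid $a$, the best-response utilities, and the expected payments are unchanged. As $\pi_i$ is nondecreasing, the rearrangement inequality shows that the monotone coupling of values and bids maximizes $\mathbb E[v_i\pi_i(b_i)]$. So no ex ante loss increases. ∎

The next two results concern the learned profile itself. Set $k=2$ if $b_i\le v_i$ almost surely for all $i$, and $k=n$ otherwise.

**Theorem 4.4.** *Consider an SPSB auction in which each $v_i$ has a conditional density given $v_{-i}$ that is bounded by $\kappa$. Every $\varepsilon$-BNE of the smooth market is a*
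$$k\big(\varepsilon+\kappa(3+\ln n)^2\lambda^2\big)\text{-BNE}$$
*of the original auction.*

**Theorem 4.5.** *Consider an FPSB or SPSB auction with an arbitrary prior. Every $\varepsilon$-BNE of the smooth market is a*
$$k\big(\varepsilon+\lambda\ln(n/\lambda)+2\lambda\big)\text{-BNE}$$
*of the original auction.*

The proofs are in Appendices B and C.

### 4.3 Choosing the Smoothing Temperature

For a target loss $\alpha$, a linear guarantee requires a temperature of order $\alpha$. Theorems 4.2 and 4.4 allow a temperature of order $\sqrt\alpha$. The derivative of (2) in the bidder's own bid is bounded in absolute value by $1+1/(4\lambda)$, so this bound on the sampled derivatives falls from order $\alpha^{-1}$ to order $\alpha^{-1/2}$. In either case, the smooth market must be solved to accuracy $\mathcal O(\alpha)$.

## 5 Lower Bounds

The following examples delimit the first-price results. All have two bidders, and asymptotic statements refer to $\lambda\to0$.

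**Proposition 5.1.** *In the FPSB auction, the following hold.*

1. *For independent uniform values on $[0,1]$, the smooth market has an $\mathcal O(\lambda^2)$-BNE in pure strategies with slopes in $[1/3,1]$ whose loss in the original auction is $\Omega(\lambda/\ln(1/\lambda))$.*
2. *For the same prior, the smooth market has an exact symmetric BNE, and $D_\lambda\beta$ has loss $\Omega(\lambda^2)$ for every symmetric profile $\beta$.*
3. *For independent uniform values on $[3/4,1]$ and $[0,1/4]$, the smooth market has an $\mathcal O(\lambda^2)$-BNE $\beta$ such that $D_\lambda\beta$ has loss $\Omega(\lambda)$.*
4. *For the deterministic values $(1,0)$, the smooth market has an exact BNE whose loss in the original auction is $(1+o(1))\lambda\ln(1/\lambda)$.*

The proof is in Appendix D. By Part 1, no bound $\mathcal O(\varepsilon+\lambda^{1+\gamma})$ with $\gamma>0$ holds for the undithered profile, even under the hypotheses of Kohring et al. with absolute constants. By Part 2, the exponent in Theorem 4.2 is optimal. By Part 3, upper bounds on the densities cannot replace Assumption 4.1. By Part 4, the factor $\ln(1/\lambda)$ in Theorem 4.5 cannot be removed.

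## 6 Conclusion and Future Work

How much accuracy is lost by solving the smooth market in place of the auction? For standard priors, the loss is quadratic in the temperature, whatever the shape of the learned strategies. The first-price auction requires one additional step, which is to dither the bids.

We have not optimized the constant in Theorem 4.2, and we make no claim about the convergence of learning dynamics in the smooth market. The best dependence on $n$ and extensions to other payment rules remain open.

## References

Bichler, M., Fichtl, M., Heidekrüger, S., Kohring, N., and Sutterer, P. Learning equilibria in symmetric auction games using artificial neural networks. *Nature Machine Intelligence*, 3:687–695, 2021.

Bichler, M., Fichtl, M., and Oberlechner, M. Computing Bayes Nash equilibrium strategies in auction games via simultaneous online dual averaging. arXiv:2208.02036, 2022.

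Chen, X. and Peng, B. Complexity of equilibria in first-price auctions under general tie-breaking rules. arXiv:2303.16388, 2023.

Ewerhart, C. Contests with small noise and the robustness of the all-pay auction. *Games and Economic Behavior*, 105:195–211, 2017.

Glicksberg, I. L. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. *Proceedings of the AMS*, 3:170–174, 1952.

Hertrich, C., Tao, Y., and Végh, L. A. Mode connectivity in auction design. arXiv:2305.11005, 2023.

Jackson, M. O. and Swinkels, J. M. Existence of equilibrium in single and double private value auctions. *Econometrica*, 73:93–139, 2005.

Kohring, N., Pieroth, F. R., and Bichler, M. Enabling first-order gradient-based learning for equilibrium computation in markets. In *ICML*, 2023. arXiv:2303.09500.

Milgrom, P. R. and Weber, R. J. Distributional strategies for games with incomplete information. *Mathematics of Operations Research*, 10:619–632, 1985.

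Suh, H. J., Simchowitz, M., Zhang, K., and Tedrake, R. Do differentiable simulators give better policy gradients? In *ICML*, 2022.

Titsias, M. K. One-vs-each approximation to softmax for scalable estimation of probabilities. In *NeurIPS*, 2016.

Vickrey, W. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance*, 16:8–37, 1961.

Whitehouse, J., Chen, Q., Austern, M., and Syrgkanis, V. Inference on optimal policy values and other irregular functionals via softmax smoothing. arXiv:2507.11780, 2025.

Xie, Y., Tu, S., Gao, Y., Zhang, Y., and Kumar, D. Computing multi-slot first-price pacing equilibria at scale via entropic smoothing. arXiv:2610.24323, 2026.

## A Proof of Theorem 4.2

In all appendices, when a bidder $i$ is fixed, we drop the index from $v_i$, $b_i$, $M_i$, and the utilities. We write
$$X(b)=x_i^\lambda(b,\mathbf b_{-i}),\qquad w(b)=\mathbb E[X(b)\mid v],\qquad U(v)=\max_{b\in[0,1]}\overline u^\lambda(v,b).$$
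The functions $X$ and $w$ are defined and increasing on all of $\mathbb R$, and $w$ depends on $v$. Since $\overline u^\lambda$ is continuous in $b$, the ex ante loss in the smooth market equals $\mathbb E[U(v)-\overline u^\lambda(v,b)]$. In the FPSB auction,
$$\overline u^\lambda(v,b)=(v-b)w(b)-\mathbb E[(M-b)^+X(b)\mid v].\tag{4}$$

We need the following properties of the softmax:
$$X(b)\le\sigma\Big(\frac{b-M}\lambda\Big)\le e^{-(M-b)^+/\lambda},\qquad X(b)\ge\frac1n\ \text{ if }M\le b,\tag{5}$$
$$X(b')-X(b)\ge\frac1{4n}\quad\text{if }b\le M\le b'\text{ and }b'-b\ge\lambda.\tag{6}$$
The bounds in (5) are immediate. For (6), write $X(b)=\sigma(z)$ with $z\le0$. Then
$$\frac{X(b)}{X(b')}\le\frac{\sigma(z)}{\sigma(z+1)}\le\frac{\sigma(0)}{\sigma(1)}<\frac34,$$
and $X(b')\ge1/n$.

In this appendix, constants are positive and depend only on $n$ and $\kappa$. We write $A\lesssim B$ if $A$ is at most a constant times $B$. Set
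$$\eta=\varepsilon+\lambda^2,\qquad\rho=C_0\,\eta^{1/(n+1)},$$
where the constant $C_0\ge1$ is fixed in Lemma A.1. Losses never exceed $2$, so we may assume that $\eta$, and with it $\rho$, is below any given constant. As $\rho\ge\lambda^{2/3}$, we then have
$$\lambda\le\rho,\qquad e^{-\rho/\lambda}\le\eta\le\rho^{n+1}\lesssim\eta.\tag{7}$$

Let $H_j(t)=\mathbb P(b_j\le t)$. By Assumption 4.1, the joint law of the pairs $(v_j,b_j)$ is within a factor $\kappa$ of the product of their laws. The same holds for the opponents' pairs conditional on $(v_i,b_i)$. In particular,
$$\kappa^{-1}\prod_{j\ne i}H_j(t)\le\mathbb P(M\le t\mid v)\le\kappa\prod_{j\ne i}H_j(t).\tag{8}$$

### A.1 Bid Distributions

**Lemma A.1.** *If $C_0$ is large enough, then $H_j(t)\ge t/(4\kappa)$ for all $j$ and $t\in[\rho,1]$.*

*Proof.* Let $\theta_j$ be a median of $b_j$ conditional on $v_j\le t/2$, and choose $i$ with $\theta:=\theta_i=\max_j\theta_j$. Then $H_j(\theta)\ge t/(4\kappa)$ for all $j$, so it suffices to show that $\theta\le t$.

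Suppose that $\theta>t$. Let bidder $i$ switch to the bid $0$ on the event $\{v\le t/2,\ b\ge\theta\}$, which has probability at least $t/(4\kappa)$. By (6), the ex post gain on this event is at least
$$(\max\{b,M\}-v)\,(X(b)-X(0))\ge\frac t{8n}\mathbf 1\{M\le\theta\}.$$
By (8), $\varepsilon\ge c\,t^{n+1}\ge c\,C_0^{n+1}\eta$ for a constant $c$ that does not depend on $C_0$. This is impossible for large $C_0$. ∎

The lemma implies
$$w(b)\gtrsim b^{n-1}\quad(\rho\le b\le1),\qquad U(v)\ge c_1v^n\quad(2\rho\le v\le1)\tag{9}$$
for a constant $c_1$. The first bound follows from (5) and (8). For the second, the bid $v/2$ earns at least
$$\frac v{2n}\,\mathbb P(M\le v/2\mid v)-e^{-v/(2\lambda)}.$$
The first term is $\gtrsim v^n$, the second is at most $\rho v^n$ by (7), and $\rho$ is small.

**Lemma A.2.** *We have $H_j(t)\lesssim t$ for all $j$ and $t\ge\rho$.*

*Proof.* Let $K=\max_j\sup_{t\ge\rho}H_j(t)/t$, which is finite. Choose $i$ and $t\ge\rho$ with $H_i(t)\ge h:=Kt/2$. Then
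$$h\le1,\qquad H_j(4t)\le8h\ \text{ for all }j,\qquad\varepsilon\le\eta\le(2/K)^{n+1}h^{n+1}.\tag{10}$$
We derive a contradiction if $K$ exceeds a sufficiently large constant. No constant below depends on $K$.

*Step 1: every bidder often bids low.* The event $\{b_i\le t,\ v_i>h/(2\kappa)\}$ has probability at least $h/2$. On it, $v\ge2\rho$ for large $K$. Put $\Pi=\prod_{j\ne i}H_j(2t)$. By (5), (7), and (8), we have $w(t)\le\kappa\Pi+\eta$. Thus, on this event, (4) and (9) give
$$U(v)-\overline u^\lambda(v,b)\ge v\,(c_1v^{n-1}-\kappa\Pi-\eta).$$
If $\kappa\Pi+\eta\le\frac{c_1}2\big(\frac h{2\kappa}\big)^{n-1}$, then $\varepsilon\gtrsim h^{n+1}$, which contradicts (10) for large $K$. So the reverse inequality holds, and (10) yields $\Pi\gtrsim h^{n-1}$ for large $K$. Each factor of $\Pi$ is at most $8h$, and $H_i(2t)\ge h$. Hence there is a constant $\gamma$ with
$$H_j(2t)\ge2\kappa\gamma h\quad\text{for all }j.$$

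*Step 2: some bidder gains by bidding higher.* The events $E_j=\{b_j\le2t,\ v_j>\gamma h\}$ have probability at least $\kappa\gamma h$. For large $K$, we have $8t\le\gamma h\le1$. Consider the deviation in which bidder $j$ bids $4t$ on $E_j$. In this bidder's notation, the ex post gain on $E_j$ is
$$(v-\max\{4t,M\})\,(X(4t)-X(b))-(\max\{4t,M\}-\max\{b,M\})\,X(b).$$
The subtracted term is at most $4t\,\mathbf 1\{M\le4t\}$. The first term is:

- nonnegative if $M\le v$;
- at least $-e^{-(v-4t)/\lambda}\ge-\eta$ if $M>v$;
- at least $\gamma h/(8n)$ if $b\le M\le2t$, by (6).

The event $\bigcap_jE_j$ has probability $\gtrsim h^n$, and on it a lowest bidder is in the last case. Summing the expected gains of the $n$ unilateral deviations gives, for a constant $c$,
$$n\varepsilon\ge c\,h^{n+1}-4nt\kappa(8h)^n-n\eta.$$
Dividing by $h^{n+1}$ and using $t=2h/K$ and (10), we obtain $c\lesssim1/K$. This is false for large $K$. ∎

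By Lemma A.2 and (8), every $b\ge0$ satisfies
$$\mathbb P(M\le b\mid v)\lesssim(b+\rho)^{n-1},\qquad w(b)\le\mathbb E\big[e^{-(M-b)^+/(4\lambda)}\mid v\big]\lesssim(b+\rho)^{n-1}.\tag{11}$$
For the last bound, write the expectation as $\int_0^\infty e^{-z}\,\mathbb P(M\le b+4\lambda z\mid v)\,dz$ and use $\lambda\le\rho$.

### A.2 Margins and Near-Ties

Define
$$V(v)=\max_{0\le a\le v}(v-a)w(a),\qquad s(v,b)=V(v)-(v-b)w(b),$$
$$\tau(v,b)=\mathbb E\big[e^{-(M-b)/(4\lambda)}\mathbf 1\{M\ge b\}\mid v\big].$$
Then $V\ge0$ and $s\ge0$, and $V\ge U$ by (4). For $\delta\in(0,1/2)$, call a pair $(v,b)\in[0,1]^2$ *regular* if
$$v\ge\rho/\delta\quad\text{and}\quad\delta v\le b\le(1-\delta)v.$$

**Lemma A.3.** *There is a constant $\delta$ such that:*

1. *Every irregular pair satisfies $(v+b+\rho)^n\lesssim s(v,b)+\rho^n\mathbf 1\{v<\rho/\delta\}$.*
2. *Every pair satisfies $\lambda\tau(v,b)\lesssim\lambda^2+s(v,b)+\rho^n\mathbf 1\{v<\rho/\delta\}$.*

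*Proof.* For Part 1, first let $v\ge\rho/\delta$ and $b\le2v$. By (11), with constants that do not depend on $\delta$,
$$(v-b)w(b)\lesssim\begin{cases}v\,(2\delta v)^{n-1}&\text{if }b<\delta v,\\ \delta v\,(3v)^{n-1}&\text{if }b>(1-\delta)v.\end{cases}$$
Fix $\delta$ so small that $(v-b)w(b)\le c_1v^n/2$ in both cases. Then (9) gives $s\gtrsim v^n\gtrsim(v+b+\rho)^n$.

Next, if $b\ge\max\{2v,\rho\}$, then (9) gives $s\ge(b-v)w(b)\gtrsim b^n\gtrsim(v+b+\rho)^n$. In the remaining case, $v<\rho/\delta$ and $b<\max\{2v,\rho\}$, so $v+b+\rho\lesssim\rho$.

For irregular pairs, Part 2 follows from Part 1, because $\lambda\tau\lesssim\rho(b+\rho)^{n-1}$ by (11). Now let $(v,b)$ be regular, and put
$$m=v-b\ge\delta v,\qquad q(t)=\mathbb P(b\le M\le b+t\mid v).$$
We claim that $q(t)\lesssim t+s/t$ for all $t\ge\lambda$. If $t\le m/2$, then $V(v)\ge(m-t)w(b+t)$, and (6) gives
$$\frac m2\cdot\frac{q(t)}{4n}\le(m-t)\big(w(b+t)-w(b)\big)\le s+t\,w(b).$$
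Since $w(b)/m\lesssim v^{n-2}\le1$, the claim follows in this case. If $m/2<t\le1$, then $b+t+\rho\lesssim t$, so $q(t)\lesssim t^{n-1}\le t$ by (11). For $t>1$, the claim is trivial.

As $q$ is nondecreasing, $q(t)\lesssim t+\lambda+s/\lambda$ for all $t\ge0$. Therefore,
$$\tau=\int_0^\infty e^{-z}q(4\lambda z)\,dz\lesssim\lambda+s/\lambda.\qquad∎$$

**Lemma A.4.** *Under $\beta$, every bidder satisfies*
$$\mathbb E\big[s+\lambda\tau+(v+b+\rho)^n\,\mathbf 1\{(v,b)\text{ irregular}\}\big]\lesssim\eta.$$

*Proof.* Let $b^*$ attain $V(v)$, so that $s(v,b^*)=0$. By (4), (5), and Lemma A.3,
$$V(v)-U(v)\le\mathbb E[(M-b^*)^+X(b^*)\mid v]\lesssim\lambda\tau(v,b^*)\lesssim\lambda^2+\rho^n\mathbf 1\{v<\rho/\delta\}.$$
We have $\rho^n\,\mathbb P(v<\rho/\delta)\lesssim\rho^{n+1}\lesssim\eta$. Moreover, $s\le(V-U)+(U-\overline u^\lambda)$ by (4). Hence $\mathbb E[s]\lesssim\eta$. Lemma A.3 now bounds the other two terms. ∎

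### A.3 The Loss of the Dithered Profile

Throughout, $\mathbf b$ denotes the bids before dithering. Let
$$W_i=\mathbf 1\Big\{Y_i>\max_{j\ne i}Y_j\Big\},\qquad y_i=\mathbb E[W_i\mid\mathbf b].$$
The $Y_j$ are almost surely distinct, so $\sum_iy_i=1$. We have $\mathbb E[e^{\pm Z_j/2}]<\infty$. Markov's inequality for $e^{(Z_i-Z_j)/2}$, with $j$ the strongest opponent, therefore gives
$$y_i\lesssim e^{-(M_i-b_i)^+/(2\lambda)}.\tag{12}$$
Let $\Gamma$ be the gap between the two highest entries of $\mathbf b$. The second-highest bidder has $M_i-b_i=\Gamma$. Thus, by Lemma A.4,
$$\lambda\,\mathbb E\big[e^{-\Gamma/(4\lambda)}\big]\le\sum_i\lambda\,\mathbb E[\tau_i]\lesssim\eta.\tag{13}$$

*Step 1: removing the clipping.* Fix a bidder $i$ and define
$$R(v,b)=V(v)-\mathbb E[(v-Y_i^+)W_i\mid v,b].$$
Conditional on $v$, $b$, and $Y_i$, the mean of $W_i$ is at most $w(Y_i^+)$ by (3). Hence
$$R\ge0.\tag{14}$$
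Likewise, against the dithered opponents, a bid $a<1$ wins with probability at most $w(a)$, and the bid $1$ earns at most zero. So no deviation earns more than $V(v)$.

The bidder's actual ex post utility under $D_\lambda\beta$ is almost surely at least $(v-Y_i^+)W_i-B$, where
$$B=(v+Y_i^-)\,\mathbf 1\Big\{\max_jY_j\le0\Big\}+\mathbf 1\{Y_i\ge1\}.$$
Indeed, for $0<Y_i<1$ the utility equals $(v-Y_i)W_i$. For $Y_i\le0$ it is nonnegative, and $vW_i\le B$. For $Y_i\ge1$ it is at least $-1$. It follows that the ex ante loss is at most $\mathbb E[R]+\mathbb E[B]$.

To bound $\mathbb E[B]$, note that
$$\mathbb P(Y_i\le0\mid b)\le e^{-b/\lambda},\qquad\mathbb E[Y_i^-\mid b]\le\lambda e^{-b/\lambda},\qquad\mathbb P(Y_i\ge1\mid b)\le e^{-(1-b)/\lambda}.$$
A regular pair has $\rho\le b\le1-\delta$, so $\mathbb E[B\mid v,b]\lesssim e^{-\rho/\lambda}+e^{-\delta/\lambda}\lesssim\eta$. For an irregular pair, (3) and (11) give
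$$\mathbb E[B\mid v,b]\le(v+\lambda)w(0)+e^{-1/(2\lambda)}+(2b)^n\lesssim\lambda^2+(v+b+\rho)^n.$$
By Lemma A.4, $\mathbb E[B]\lesssim\eta$. It remains to show that $\mathbb E[R]\lesssim\eta$.

*Step 2: the noise in the payment.* Put
$$m=v-b,\qquad\overline y=\mathbb E[y_i\mid v,b],\qquad\xi=\mathbb E[(\lambda Z_i+Y_i^-)W_i\mid v,b].$$
Since $Y_i^+=b+\lambda Z_i+Y_i^-$, we have
$$R=s+m\,(w(b)-\overline y)+\xi.\tag{15}$$
Let $i^*$ be a highest bidder in $\mathbf b$. By (12), the event $W_i\ne\mathbf 1\{i=i^*\}$ has conditional probability at most $\sum_{j\ne i^*}y_j\lesssim e^{-\Gamma/(2\lambda)}$ given $\mathbf b$. As $Z_i$ has mean zero, the Cauchy–Schwarz inequality yields
$$\big|\mathbb E[Z_iW_i\mid\mathbf b]\big|=\big|\mathbb E[Z_i(W_i-\mathbf 1\{i=i^*\})\mid\mathbf b]\big|\lesssim e^{-\Gamma/(4\lambda)}.$$
Also, $Y_i^-W_i\le B$. With (13) and Step 1, we obtain
$$\mathbb E|\xi|\lesssim\eta.\tag{16}$$

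*Step 3: cancellation across bidders.* Since $\sum_ix_i^\lambda=\sum_iy_i=1$,
$$\sum_ib_i\,(x_i^\lambda-y_i)=\sum_i(b_{i^*}-b_i)(y_i-x_i^\lambda)\le\sum_{i\ne i^*}(M_i-b_i)\,y_i\lesssim\lambda e^{-\Gamma/(4\lambda)}.$$
The last step uses (12) and $M_i-b_i\ge\Gamma$ for $i\ne i^*$. Taking expectations and using (13),
$$\sum_i\mathbb E\big[b_i\,(w_i(b_i)-\overline y_i)\big]\lesssim\eta.\tag{17}$$

By (11) and (12), we have $(b+|m|)(w(b)+\overline y)\lesssim(v+b+\rho)^n$. Lemma A.4 therefore has two consequences. First, (17) remains true when each expectation is restricted to regular pairs. Second, by (15) and (16), irregular pairs contribute $\lesssim\eta$ to $\mathbb E[R]$.

On regular pairs, $\delta\le b/m\le1/\delta$. By (14) and (15),
$$0\le\delta R\le\frac bm\,R\le b\,(w(b)-\overline y)+\frac{s+|\xi|}\delta.$$
Take expectations over the regular pairs and sum over the bidders. The right-hand side is $\lesssim\eta$ by the restricted form of (17), Lemma A.4, and (16). Each summand on the left is nonnegative, so $\mathbb E[R]\lesssim\eta$ for every bidder. This proves Theorem 4.2. ∎

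## B Proof of Theorem 4.4

Fix $v$ and the opponents' bids. Put $d=v-M$, and write $u(b)$ and $u^\lambda(b)$ for the ex post utilities. Truthful bidding is optimal in the original auction and earns $d^+$. Hence the ex ante loss is the expectation of $\ell=d^+-u(b)$. We claim that
$$\ell/k+u^\lambda(b)\le d^++\lambda e^{-|d|/(2\lambda)}.\tag{18}$$
The price equals $M$ if $b\ge M$ and lies in $[b,M]$ if $b\le M$. There are four cases.

1. If $d\ge0$ and $b>M$, then $\ell=0$ and $u^\lambda(b)\le d$.
2. If $d\ge0$ and $b\le M$, then $\ell\le d$. With $z=(M-b)/\lambda$, the bound (5) gives
$$u^\lambda(b)\le\frac{d+\lambda z}{1+e^z}\le\frac{d+\lambda z}{2+z}\le\max\{d/2,\lambda\}.$$
So the left side of (18) is at most $d+(\lambda-d/2)^+\le d+\lambda e^{-d/(2\lambda)}$.
3. If $d<0$ and $b<M$, then $\ell=0$ and $u^\lambda(b)\le(v-b)^+e^{-(M-b)/\lambda}\le\lambda e^{-|d|/\lambda}$.
4. If $d<0$ and $b\ge M$, then $b>v$, so we may assume $k=n$. Here $\ell\le|d|$, and $u^\lambda(b)\le-|d|/n$ by (5).

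This proves (18). Next,
$$u^\lambda(v)\ge d^+-|d|\min\{1,ne^{-|d|/\lambda}\}.$$
For $d\ge0$, this follows from $1-X(v)\le ne^{-d/\lambda}$. For $d<0$, it follows from (5), since the price is at most $M$. Together with (18), we get
$$\ell\le k\big(u^\lambda(v)-u^\lambda(b)+\lambda\,g(|d|/\lambda)\big),\qquad g(z)=e^{-z/2}+z\min\{1,ne^{-z}\}.\tag{19}$$

The expectation of $u^\lambda(v)-u^\lambda(b)$ is at most $\varepsilon$. Conditional on the opponents' values and bids, $d$ has a density bounded by $\kappa$. Therefore,
$$\mathbb E[\lambda g(|d|/\lambda)]\le2\kappa\lambda^2\int_0^\infty g(z)\,dz=\kappa\lambda^2(\ln^2n+2\ln n+6)\le\kappa\lambda^2(3+\ln n)^2.\qquad∎$$

## C Proof of Theorem 4.5

Put $t=\lambda\ln(n/\lambda)$ and $\Delta=t+2\lambda$. For the SPSB auction, the theorem follows from (19), which does not use the prior, and from $g\le2+\ln n$.

Consider the FPSB auction and fix $v$. For $a\in[0,v]$, apply (4) to the bid $\min\{a+t,v\}$. The subtracted term in (4) is at most $\lambda$ by (5), so
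$$U(v)\ge(v-a)\,w(a+t)-t-\lambda.\tag{20}$$
If $M\le a$, then $X(a+t)\ge1-\lambda$. Thus (20) gives $\overline u(v,a)\le U(v)+\Delta$. Bids above $v$ earn at most $\overline u(v,v)=0$. Hence
$$0\le\sup_a\overline u(v,a)\le U(v)+\Delta.\tag{21}$$

Let $b\le v$. We claim that
$$X(b+t)\ge2X(b)-x_i(b,\mathbf b_{-i})-\lambda.$$
This is clear if $M<b$, since then $x_i=1$. Otherwise, $X(b)=\sigma(z)$ with $z\le0$. The ratio $\sigma(z+t/\lambda)/\sigma(z)$ decreases in $z$, so it is at least $2\sigma(t/\lambda)\ge2-2\lambda$. As $X(b)\le1/2$, the claim follows.

Inserting the claim into (20) and using (4), we get $U(v)+\Delta\ge2\overline u^\lambda(v,b)-\overline u(v,b)$. With (21), this yields
$$\sup_a\overline u(v,a)-\overline u(v,b)\le2\big(U(v)-\overline u^\lambda(v,b)+\Delta\big).$$

If $b>v$, then (4) and (5) give $\overline u(v,b)\ge n\,\overline u^\lambda(v,b)$. By (21), the last display then holds with $n$ in place of $2$. Taking expectations finishes the proof. ∎

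## D Proof of Proposition 5.1

Let $Z$ be a logistic random variable, and let $S(z)=\ln(1+e^z)$. Then $S(z)=\mathbb E(z+Z)^+\le e^z$. If the opponent's bid has a density bounded by $L$, the subtracted term in (4) is at most $L\lambda^2$.

**Part 1.** Set
$$\omega=4\pi\Big\lceil\frac{\ln(1/\lambda)}\lambda\Big\rceil,\qquad G(t)=2t+\frac{\sin(\omega t)}\omega.$$
The slope of $G$ lies in $[1,3]$, and $G(0)=0$, $G(1/2)=1$. Let both bidders use $\beta(v)=G^{-1}(v)$. The distribution function $H$ of a bid satisfies
$$G(t)-3(t-1/2)^+\le H(t)\le G(t)+3t^-\qquad(t\in\mathbb R).$$
The logistic distribution has characteristic function $\theta\mapsto\pi\theta/\sinh(\pi\theta)$. Hence $\mathbb E\,G(b+\lambda Z)=2b+\mathcal O(\lambda^2)$ uniformly in $b$. Since $w(b)=\mathbb E\,H(b+\lambda Z)$,
$$2b-3\lambda e^{(b-1/2)/\lambda}-\mathcal O(\lambda^2)\le w(b)\le2b+3\lambda e^{-b/\lambda}+\mathcal O(\lambda^2).$$

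For $b\in[0,v]$, put $r=|b-v/2|$. Using $v-b\le b+2r$, we find
$$(v-b)w(b)\le\frac{v^2}2-2r^2+6\lambda r+3\lambda be^{-b/\lambda}+\mathcal O(\lambda^2)\le\frac{v^2}2+\mathcal O(\lambda^2).$$
For $b=\beta(v)$, we have $r\le1/(2\omega)\le\lambda$ and $\mathbb E[e^{(b-1/2)/\lambda}]\le3\lambda$. The ex ante utility in the smooth market is thus at least $\mathbb E[v^2/2]-\mathcal O(\lambda^2)$. So the profile is an $\mathcal O(\lambda^2)$-BNE there.

In the original auction, the bid $b=\beta(v)$ earns $(v-b)v=v^2/2+v\sin(\omega b)/(2\omega)$. There is an $a\in[0,1/2]$ with $\sin(\omega a)=1$ and $|a-v/2|\le2\pi/\omega$. It earns $v^2/2+v/(2\omega)-\mathcal O(\omega^{-2})$. As $v\ge b$ and $G'\ge1$, the ex ante loss is at least
$$\frac1{2\omega}\int_0^{1/2}b\,(1-\sin\omega b)\,db-\mathcal O(\omega^{-2})=\frac1{16\,\omega}-\mathcal O(\omega^{-2}).$$

**Part 2.** For existence, we use distributional strategies (Milgrom & Weber, 1985). The probability measures on $[0,1]^2$ with uniform first marginal form a convex, weakly compact set. The smooth utility is jointly continuous in the two bidders' measures and affine in each. So the best-response correspondence has a closed graph and nonempty convex values. Such a correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point (Glicksberg, 1952). This fixed point is a symmetric BNE.

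Now let $\beta$ be any symmetric profile. Partition $[0,1]$ into $N=\lceil1/\lambda\rceil$ intervals $I_j$ of equal length. Let $\mu_j(A)=\mathbb P(v\in A,\ b\in I_j)$, and let $a_j$ be its total mass. Since $\sigma'\ge1/6$ on $[-1,1]$:

- The law of $(v,Y)$ dominates $\mu_j\otimes dy/(6\lambda)$ on $[0,1]\times I_j$.
- The probability $w(y)$ that a bid $y\in(0,1)$ beats the dithered opponent has derivative at least $a_j/(6\lambda)$ on $I_j$.

Define $r(v,y)=\sup_{0<a<1}(v-a)w(a)-(v-y)w(y)\ge0$. Comparing the bids $y$ and $y'$ for two values $v$ and $v'$ gives
$$r(v,y')+r(v',y)\ge(v'-v)\big(w(y')-w(y)\big).$$
Average this over $v$ in the lowest and $v'$ in the highest third of the mass of $\mu_j$, and over $y$ in the lowest and $y'$ in the highest third of $I_j$. Since $\mu_j$ has density at most one, $v'-v\ge a_j/3$. Also, $w(y')-w(y)\ge a_j/36$, because $N\lambda\le2$. The two rectangles over which $(v,y')$ and $(v',y)$ range each have measure at least $a_j/108$ under $\mu_j\otimes dy/(6\lambda)$.

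Hence the ex ante loss is at least $c\sum_ja_j^3$ for an absolute constant $c>0$. By convexity, $\sum_ja_j^3\ge N^{-2}\ge\lambda^2/4$.

**Part 3.** Let $\beta_1(v)=1/4+\lambda\ln(4v-2)$ and $\beta_2(v)=v$. Bidder 2 always faces a price of at least $1/4$, so no deviation has positive utility. By (5), this bidder's smooth ex ante utility is at least $-4\lambda^2$.

For bidder 1, write $b=1/4+\lambda z$. Integration over $v_2$ gives $w(b)=1-4\lambda S(-z)+4\lambda S(-b/\lambda)$. Thus
$$(v-b)w(b)=v-\tfrac14-\lambda\varphi_v(z)+4\lambda^2zS(-z)+4\lambda(v-b)S(-b/\lambda),\tag{22}$$
where $\varphi_v(z)=z+(4v-1)S(-z)$. This function is strictly convex, with minimizer $z_v=\ln(4v-2)\in[0,\ln2]$.

For $b\ge1/8$, the last two terms of (22) are bounded above by $\mathcal O(\lambda^2)$, and at $z_v$ they are $\mathcal O(\lambda^2)$ in absolute value. For $b<1/8$, we have $\varphi_v(z)\ge|z|$, so (22) is at most $v-3/8+4\lambda$. Hence $\beta$ is an $\mathcal O(\lambda^2)$-BNE of the smooth market.

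Against the dithered opponent, (22) is the exact utility of every bid in $(0,1)$. Bidder 1's dithered bid leaves $[1/8,1)$ with exponentially small probability. Returning to the undithered bid therefore gains
$$\lambda\,\mathbb E[\varphi_v(z_v+Z)-\varphi_v(z_v)]-\mathcal O(\lambda^2).$$
The expectation is positive by strict convexity and does not depend on $\lambda$.

**Part 4.** Bidder 2's smooth utility is $-\max\{b_1,b_2\}\,x_2^\lambda$, so the bid $0$ is always optimal. Bidder 1 then maximizes $(1-b)\sigma(b/\lambda)$. For small $\lambda$, the maximizer is the unique solution of
$$1-b=\lambda\,(1+e^{b/\lambda}),$$
which is $b=(1+o(1))\lambda\ln(1/\lambda)$. In the original auction, every positive bid wins, so bidder 1's loss equals $b$. ∎
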